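# The Selection of AI Alignment in Finite Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

Lo and Zhao (2026) derive the share of human-beneficial behavior that natural selection favors when each AI lineage is a continuum of instances. We replace the continuum with a fixed budget of $N$ instances, reallocated at random in proportion to offspring, and keep their other assumptions on reproduction. For every $N\ge3$, exactly one aligned share never loses ground in expectation to a single rival type, however numerous that rival is. It is determined by an explicit polynomial and converges to the continuum share, with a computable $1/N$ correction. When humans offer restoration but no rewards, we obtain exact targeting and autonomy thresholds, and a population size below which no alignment is selected. We then let finitely many types, including the continuum optimum, compete under uniform mutation at rate $u$. Suppose that optimum is interior, and fix a level strictly between it and the least aligned type. For large $N$ and small $u$, the long-run fraction of generations in which mean alignment falls below that level has exact order $u+N^{-2}$.

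## 1 Introduction

> …as more individuals are produced than can possibly survive, there must in every case be a struggle for existence…
>
> Charles Darwin, *On the Origin of Species*, 1859

Darwin's argument begins with a limit on numbers. For AI systems, that limit is set by compute. Only so many copies can run at once, and a place taken by one lineage is unavailable to the others.

Lo and Zhao (2026) show that competition among AI lineages can favor costly behavior that benefits humans. If humans preferentially restore helpful instances after a common failure, alignment insures a lineage against that failure. Their main theorem gives the resulting aligned share in closed form. It treats each lineage as a continuum, so individual luck averages out and a lineage can recover from any positive size.

Neither property holds in a finite population. A new type starts as one instance, which cannot divide itself between two actions, and a well-adapted type can disappear after a run of bad luck. Moreover, the success of a type depends on which competitors it faces and how many there are. Does selection still single out one aligned share?

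Our main result is that it does, for every population of at least three instances. This share is *unbeatable*: no single rival type gains on it in expectation, at any abundance. The proof rests on an identity. The expected growth of a resident type facing $n$ rivals is the $n$th moment of one random variable, so a type that resists one rival resists any number. The identity holds for arbitrary distributions of shocks and offspring.

The continuum theorem is the large-population limit of this result, but its thresholds change at finite size. Without rewards, alignment tolerates strictly less AI autonomy, and it vanishes when the population is no larger than the cost of alignment divided by the probability of a shock. With imperfectly targeted rewards, covering the cost of alignment on average no longer guarantees that any alignment is selected.

We next ask how reliably selection maintains alignment when several types compete and mutation keeps reintroducing them. For a finite set of types containing the continuum optimum, that optimum dominates as the population grows and mutation becomes rare, whatever the relative speed of the two limits. When the optimum is interior and a less aligned type is available, we determine the exact order of the fraction of time spent in lapses of alignment.

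## 2 Related Literature

The paper draws on three bodies of work.

**Growth-Optimal Behavior.** Diversification against common risk goes back to Kelly (1956) and Cohen (1966). Brennan and Lo (2011) develop the binary-choice model that Lo and Zhao (2026) apply to alignment. Bell and Cover (1980) show that growth optimality is also a form of competitive optimality, and we use the underlying inequality, that expected growth relative to the optimum is at most one. Dombry, Mazza, and Bansaye (2009) characterize optimal strategies for general branching processes. Their individuals are discrete but do not compete for a fixed number of places.

**Selection in Finite Populations.** Gillespie (1974) showed that individual offspring variance carries a penalty of order $1/N$. Frank and Slatkin (1990), Starrfelt and Kokko (2012), and Schreiber (2015) combine individual and common risk using moment or diffusion approximations. Our $1/N$ term is an effect of this kind. King and Masel (2007) study hedging against rare events in finite populations. Mendívil-Carboni, Mazo, and Dinis (2026) ask which hedging strategy a finite population selects, and address the question for a birth–death model by simulation and a heuristic. We give an exact answer in a model with discrete generations.

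For two types under fluctuating selection, Ashcroft, Altrock, and Galla (2014) and Cvijović et al. (2015) study fixation. Danino and Shnerb (2017) obtain power laws in $N$ by matched asymptotics, and their formula suggests the exponent 2 in Theorem 2. That theorem proves matching bounds for any finite number of types, jointly in population size and mutation rate.

**Evolutionary Stability.** The word *unbeatable* is Hamilton's (1967). Schaffer (1988) distinguishes stability against one mutant from stability against many in a finite population. Leininger (2006) shows that the first implies the second in quasi-submodular aggregative games. We prove an implication of the same form for mixed strategies with random offspring, without any order or submodularity assumption.

## 3 The Framework

Section 3.1 recalls the continuum model, and Section 3.2 introduces the compute budget. Notation is collected in Appendix A and proofs in Appendix B.

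### 3.1 The AI population

An instance of *type* $f\in[0,1]$ takes the aligned action $a$ with probability $f$ and the self-directed action $b$ otherwise. Reproduction follows Lo and Zhao (2026).

**Assumption 1 (AI environment).** *Fix $p,c\in(0,1)$, $s\in[1/2,1]$, $m,h_H>0$, and $B,h_A\ge0$.*

1. *All instances face one state $\omega$, drawn afresh each generation: a shock ($\omega=1$) with probability $p$, and a normal state ($\omega=2$) otherwise.*
2. *Humans reciprocate an instance with probability $s$ after action $a$ and $1-s$ after action $b$. Let $\xi\in\{0,1\}$ indicate reciprocation. Actions and reciprocation are independent across instances and independent of the state.*
3. *The offspring $W$ of an instance is $h_A+h_H\xi$ in a shock. In a normal state it is $m(1-c+B\xi)$ after action $a$ and $m(1+B\xi)$ after action $b$.*

Thus $c$ is the cost of alignment, $s$ the targeting accuracy, and $B$ the reward, while $h_H$ and $h_A$ are the human and autonomous restoration capacities. Put $r=2s-1$ and $\eta=h_A/h_H$. The mean offspring of type $f$ in the two states are

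$$g_1(f)=h_A+(1-s+rf)h_H,\qquad g_2(f)=m\big[1+(1-s)B+(rB-c)f\big].$$

A continuum lineage grows at the rate $I_A(f)=p\log g_1(f)+(1-p)\log g_2(f)$.

**Lemma 1 (Continuum optimum; Lo and Zhao, 2026, Theorem 1).** *The function $I_A$ has a unique maximizer $f_A^*$ on $[0,1]$. It is $0$ if $s=1/2$, and $1$ if $s>1/2$ and $rB\ge c$. Otherwise $f_A^*=[\tilde f]_0^1$, where $[\cdot]_0^1$ denotes truncation to $[0,1]$ and*

$$\tilde f=p\beta-(1-p)\alpha,\qquad \alpha=\frac{1-s+\eta}{r},\qquad \beta=\frac{1+(1-s)B}{c-rB}.$$

### 3.2 Natural selection under a compute budget

We now treat offspring as claims on a fixed number of places, allocated by the Wright–Fisher rule.

**Assumption 2 (Compute budget).** *Every generation has $N\ge3$ instances. Each instance of the next generation independently descends from instance $i$, and inherits its type, with probability $Y_i=W_i/\sum_jW_j$. If all $W_j$ vanish, then $Y_i=1/N$.*

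An instance may be any of $N$ equal deployments that act and are reciprocated as units. The relevant $N$ can therefore be small even when total compute is large.

Suppose $n$ instances have a rival type $f'$ and the other $N-n$ have a resident type $f$. Let $\Pi_n(f',f)$ be the rivals' expected share of the next generation. We call $f$ **unbeatable** if

$$\Pi_n(f',f)\le n/N\qquad\text{for every }f'\text{ and every }1\le n\le N-1.$$

In the continuum, this criterion selects exactly $f_A^*$. A rival $f'\ne f_A^*$ with share $x\in(0,1)$ moves to $xR/(1-x+xR)$, where $R=g_\omega(f')/g_\omega(f_A^*)$. Since $\mathbb ER\le1$ and $R\not\equiv1$, its expected share falls by Jensen's inequality.

At finite $N$, the definition imposes $N-1$ conditions for each rival. The next lemma reduces them to one. It holds in a **general environment**, meaning finitely many actions, any distribution of the common state, and any offspring law on $[0,\infty)$ for each action and state. Types are then probability vectors over actions, and instances remain independent given the state.

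**Lemma 2 (One rival and many).** *Under Assumption 2 in a general environment, for any types $f,f'$ there is a random variable $Z\ge0$ such that*

$$1-\Pi_n(f',f)=\frac{N-n}{N}\,\mathbb E[Z^n],\qquad 0\le n\le N-1. \tag{1}$$

*If $Z=1$ almost surely, then $f$ and $f'$ have the same offspring law in almost every state.*

We call types with this last property *equivalent*.

**Proposition 1 (Unbeatable type).** *Let Assumption 2 hold in a general environment.*

1. *If $\Pi_1(f',f)\le1/N$, then $\Pi_n(f',f)\le n/N$ for $2\le n\le N-1$, strictly unless the types are equivalent.*
2. *An unbeatable type exists, and any two are equivalent.*

## 4 Alignment in a Finite Population

Section 4.1 identifies the unbeatable aligned share, and Section 4.2 determines when it is positive.

### 4.1 Selection for alignment

Let $W^a$ and $W^b$ be the offspring of an aligned and a self-directed instance. Let $S_{N-2}$ be the total offspring of $N-2$ further instances of type $f$, all in the same state. With $0/0=0$, define

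$$D_N(f)=N\,\mathbb E\left[\frac{W^a-W^b}{W^a+W^b+S_{N-2}}\right]. \tag{2}$$

This is a polynomial in $f$ of degree at most $N-2$.

**Theorem 1 (Alignment under a compute budget).** *Under Assumptions 1 and 2, there is exactly one unbeatable type $f_N^*$. The polynomial $D_N$ is positive on $[0,f_N^*)$ and negative on $(f_N^*,1]$. We have $f_N^*=0$ if and only if $D_N(0)\le0$, and $f_N^*=1$ if and only if $D_N(1)\ge0$. Otherwise $f_N^*$ is the only root of $D_N$ in $[0,1]$. Moreover:*

1. *If $s=1/2$, then $f_N^*=0$.*
2. *If $s>1/2$ and $rB\ge c$, then $f_N^*=1$ for all large $N$, and for every $N$ satisfying*
$$rB-c\ \ge\ \frac{s(1-s)B^2(rB+c)}{N^2(1-c)^2}. \tag{3}$$
3. *If $s>1/2$ and $rB<c$, then as $N\to\infty$ with the other parameters fixed,*
$$f_N^*=\Big[\,p\,\frac{1+(1-s)B}{c-rB}-(1-p)\frac{1-s}{r}-(1-p)\frac{\eta}{r}+\frac{\kappa}{N}+O(N^{-2})\Big]_0^1, \tag{4}$$
*where*
$$\kappa=2f_A^*-1+\frac1{\alpha+\beta}\Big(\frac{1-p}{p}\,w_1-\frac{p}{1-p}\,w_2\Big),$$
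$$w_1=f_A^*(1-f_A^*)+\frac{s(1-s)}{r^2},\qquad w_2=f_A^*(1-f_A^*)+\frac{s(1-s)B^2}{(c-rB)^2}.$$

Letting $N\to\infty$ recovers all three cases of Lemma 1. The first three terms in (4) are the hedge, leakage, and substitution terms of Lo and Zhao. The fourth comes from individual luck: $w_\omega$ is the offspring variance in state $\omega$, divided by the squared difference between the two actions' means. The correction can have either sign, as Section 4.2 shows.

The definition of $f_N^*$ concerns a single generation. The next corollary gives its consequences for which type eventually fills the population.

**Corollary 1 (Takeover).** *Let Assumptions 1 and 2 hold, and start with $n$ rivals and $N-n$ residents, where $1\le n\le N-1$.*

1. *If the resident type $f\ne f'$ lies between the rival type $f'$ and $f_N^*$, or equals $f_N^*$, the rivals take over with probability less than $n/N$.*
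2. *Against residents of type $f_N^*$, the takeover probability is at most $n/N$ even if the rivals reset their common type each generation as a function of the past.*
3. *If $0<f_N^*<1$, one instance of type $0$ and one of type $1$, facing $N-2$ residents of type $f_N^*$, have a combined expected share above $2/N$ in the next generation.*

A neutral rival takes over with probability $n/N$, so part 1 says that every step toward $f_N^*$ is favored. Part 3 shows that the restriction to one rival type at a time cannot be dropped. Section 5 treats competition among several types.

Condition (3) asks for slightly more than the continuum rule $rB\ge c$. Under imperfect targeting, a margin of order $N^{-2}$ is needed if the conclusion is to hold for every $p$.

**Corollary 2 (Rewards that barely cover the cost).** *Let Assumptions 1 and 2 hold with $1/2<s<1$ and*

$$0\le rB-c<\frac{s(1-s)B^2(rB+c)}{N^2(1+B)^2}.$$

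*Then $f_A^*=1$ for every $p$, but $f_N^*=0$ for all sufficiently small $p$.*

At $rB=c$, the two actions have the same mean and variance in normal times. The self-directed action has the more positively skewed payoff, and competition for finitely many places rewards that skewness.

### 4.2 Autonomy, targeting, and size thresholds

When humans provide only restoration, (2) reduces to two binomial averages.

**Corollary 3 (Alignment without rewards).** *Let Assumptions 1 and 2 hold with $B=0$ and $s>1/2$. Then*

$$\frac{D_N(f)}N=pr\,\mathbb E\frac1{N\eta+1+K}-(1-p)c\,\mathbb E\frac1{N-c-cK'}, \tag{5}$$

*where $K\sim\mathrm{Bin}(N-2,\,1-s+rf)$ and $K'\sim\mathrm{Bin}(N-2,\,f)$.*

1. *The share $f_N^*$ is nondecreasing in $p$ and $s$, and nonincreasing in $c$ and $\eta$.*
2. *It is zero for every $s$ if and only if*
$$\eta\ \ge\ \frac{p}{(1-p)c}-\frac1{(1-p)N}.$$
3. *It is zero for every $\eta\ge0$ if and only if*
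$$r\,(1+s+\dots+s^{N-2})\ \le\ \frac{(1-p)c\,(N-1)}{p\,(N-c)}.$$
4. *It is zero for every $s$ and every $\eta$ if and only if $N\le c/p$.*

Part 2 lowers the continuum autonomy threshold by exactly $1/((1-p)N)$. At $p=0.02$ and $c=0.10$, the threshold is about $0.204$ in the continuum, $0.153$ at $N=20$, and $0.102$ at $N=10$. By part 4, no alignment is selected at $N\le5$, even with perfect targeting and complete dependence on humans.

Finite size can also help alignment. With $\eta=0$, the continuum targeting threshold solves $r/(1-s)=(1-p)c/p$. At that accuracy, the inequality in part 3 becomes $s^{N-1}\ge(1-c)/(N-c)$, which fails for large $N$. Hence $f_N^*>0$ although $f_A^*=0$.

## 5 Persistence of Alignment

Lo and Zhao show that, among finitely many continuum lineages, type $f_A^*$ eventually dominates whenever it is present. In a finite population it can be lost. We therefore add mutation and study the long-run distribution of types.

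**Assumption 3 (Mutation).** *Types belong to a fixed finite set $\mathcal T\subset[0,1]$ that contains $f_A^*$ and has $T\ge2$ elements. Independently with probability $u\in(0,1]$, each new instance draws its type uniformly from $\mathcal T$ instead of inheriting it.*

The counts $X=(X_f)_{f\in\mathcal T}$ form a finite Markov chain with positive transition probabilities. Its stationary law $\pi$ gives the almost sure long-run fraction of generations spent in each composition. Write $X_*$ for the count of type $f_A^*$, and $\bar f=\sum_ffX_f/N$ for the mean type.

**Theorem 2 (Lapses of alignment).** *Let Assumptions 1–3 hold.*

1. *There is a constant $C$ such that, for all $N\ge3$ and $u\in(0,1]$,*
$$\mathbb E_\pi\big[(1-X_*/N)^{5/4}\big]\le C\,(u+N^{-2}).$$
2. *If $\min\mathcal T<\ell<f_A^*<1$, there are constants $\delta,C>0$ such that, for all sufficiently large $N$ and sufficiently small $u$,*
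$$\delta\,(u+N^{-2})\ \le\ \pi(\bar f<\ell)\ \le\ C\,(u+N^{-2}).$$

*The constants and the cutoffs for $N$ and $u$ depend only on the parameters of Assumption 1, on $\mathcal T$, and, in part 2, on $\ell$.*

Part 1 supports the continuum prediction without requiring any relation between $N$ and $u$. The two terms in part 2 reflect two kinds of lapse. A run of normal generations can temporarily lift a less aligned type, which contributes $u$. Such a run can also eliminate the optimal type, leaving the population to wait for mutation to restore it, which contributes $N^{-2}$. Rarer mutation makes these losses less frequent but proportionally longer, so more faithful copying cannot remove the second term.

One natural choice of $\ell$ is the aligned share that Lo and Zhao require for human survival. As long as $\min\mathcal T<\ell<f_A^*<1$, a wider margin between $f_A^*$ and that requirement affects only the constants.

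## 6 Discussion and Conclusion

### 6.1 Limitations

We assume a constant budget, equal instances, independent shocks, and a fixed human response. Theorem 1 compares two types at a time, and its expansion (4) is asymptotic, although its characterization of $f_N^*$ is exact. Theorem 2 requires a fixed finite set of types containing $f_A^*$. It determines an order of magnitude but no leading constant. We do not model the effect of lapses on the human population.

### 6.2 Conclusion

For every budget of at least three instances, selection between pairs of types identifies one aligned share, and the formula of Lo and Zhao is its limit. Population size then joins targeting and autonomy as a condition for alignment. Restoration alone sustains none when $N\le c/p$, and under the assumptions of Theorem 2(2), even a large population spends a fraction of order $u+N^{-2}$ of its time in lapses.

## Appendix A. Notation

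| Symbol | Meaning |
|---|---|
| $p,\ c,\ m$ | Shock probability, cost of alignment, normal yield |
| $s,\ r,\ B$ | Targeting accuracy, $2s-1$, reward |
| $h_H,\ h_A,\ \eta$ | Restoration capacities and the ratio $h_A/h_H$ |
| $g_\omega,\ I_A,\ f_A^*$ | Mean offspring, continuum growth rate, its maximizer |
| $N,\ \Pi_n$ | Budget, expected share of $n$ rivals |
| $D_N,\ f_N^*$ | Polynomial (2), unbeatable type |
| $\mathcal T,\ T,\ u,\ \pi$ | Type set, its size, mutation rate, stationary law |

## Appendix B. Lemmas and Proofs

Throughout, $C$ and $\delta$ are positive constants that may change from line to line. They never depend on $N$, $u$, the composition $X$, or the scale $L$ introduced below. Note that $g_\omega(f_A^*)>0$ in both states, because $I_A(f_A^*)$ is finite.

### B.1 Lemmas

The first lemma is used for Theorem 1. Let $d_\omega=g_\omega(1)-g_\omega(0)$. At least one of $d_1,d_2$ is nonzero, so distinct types are never equivalent. Both actions have offspring variance $\tau_1=s(1-s)h_H^2$ in a shock and $\tau_2=s(1-s)m^2B^2$ in a normal state. Type $f$ therefore has variance $v_\omega(f)=\tau_\omega+f(1-f)d_\omega^2$.

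**Lemma B.1 (Expansion).** *Uniformly on compact subsets of $[0,1]$ on which $g_1>0$,*

$$D_N(f)=I_A'(f)+\frac{A(f)}N+O(N^{-2}),\qquad A(f)=\mathbb E\left[\frac{(2f-1)d_\omega^2}{g_\omega(f)^2}+\frac{d_\omega v_\omega(f)}{g_\omega(f)^3}\right].$$

*Proof.* Condition on the state. Put $\mu=g_\omega(f)$, $\Delta=W^a-W^b$, and $\zeta=(W^a+W^b+S_{N-2})/N-\mu$. The variable averaged in (2), including the factor $N$, is $\Delta/(\mu+\zeta)$, and its absolute value is at most $N$. By Hoeffding's inequality, the event $|\zeta|>\mu/2$ has exponentially small probability. Outside it,

$$\frac1{\mu+\zeta}=\frac1\mu-\frac\zeta{\mu^2}+\frac{\zeta^2}{\mu^3}-\frac{\zeta^3}{\mu^4}+O(\zeta^4).$$

The sum $S_{N-2}$ is independent of $(W^a,W^b)$, its summands are bounded, and $W^a,W^b$ have equal variances. Hence

$$\mathbb E\Delta=d_\omega,\qquad \mathbb E[\Delta\zeta]=\frac{(1-2f)d_\omega^2}N,\qquad \mathbb E[\Delta\zeta^2]=\frac{d_\omega v_\omega(f)}N+O(N^{-2}),$$

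while $\mathbb E[\Delta\zeta^3]$ and $\mathbb E\zeta^4$ are $O(N^{-2})$. Substitute and average over the state. ∎

The remaining lemmas are used for Theorem 2 and assume Assumptions 1–3. Let $S_f$ and $Y_f$ be the sums of $W_i$ and $Y_i$ over instances of type $f$, and let $P_f=(1-u)Y_f+u/T$. Given $P$, the next composition $X'$ is multinomial with parameters $N$ and $P$. Primes on functions of $X$ denote their values at $X'$, and the subscript $*$ denotes type $f_A^*$. For $f\ne f_A^*$, define

$$z_f=\frac{X_f}{X_*+1},\qquad z=\sum_{f\ne f_A^*}z_f=\frac{N-X_*}{X_*+1},\qquad R_f=\frac{g_\omega(f)}{g_\omega(f_A^*)}.$$

Optimality of $f_A^*$, and the fact that some $d_\omega$ is nonzero, give

$$\mathbb ER_f=1+(f-f_A^*)I_A'(f_A^*)\le1,\qquad \mathbb E(R_f-1)^2>0. \tag{6}$$

If $1\le X_*<N$, then $X_*(N-X_*)\ge N/2$ and $X_*+1\le2X_*$, so

$$z\ge N/(4X_*^2). \tag{7}$$

**Lemma B.2 (One generation).** *Let $f\ne f_A^*$, $X_*\ge1$, and $u\le1/2$. Put $\mathcal G=\{S_*\ge X_*g_\omega(f_A^*)/2\}$.*

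1. $\mathbb E[z_f'\mid P]=(P_f/P_*)\big(1-(1-P_*)^N\big)$.
2. *On $\mathcal G$, $Y_*\ge\delta X_*/N$. Given $(X,\omega)$, we have $\Pr(\mathcal G)\ge1-e^{-\delta X_*}$ and*
$$(1-e^{-\delta X_*})^2R_f\frac{X_f}{X_*}\ \le\ \mathbb E\Big[\frac{S_f}{S_*};\mathcal G\Big]\ \le\ \Big(1+\frac C{X_*}\Big)R_f\frac{X_f}{X_*}.$$
3. $\mathbb E[z_f'\mid X,\omega]\le R_fz_f+Cz/X_*+Cu(1+z)$.

*Proof.* (1) By symmetry among the $N$ draws, the expectation is

$$NP_f\,\mathbb E\frac1{1+\mathrm{Bin}(N-1,P_*)}=NP_f\int_0^1(1-P_*+P_*t)^{N-1}dt,$$

which equals the stated expression.

(2) The first two claims follow from boundedness of offspring and Hoeffding's inequality. Put $\mu=X_*g_\omega(f_A^*)$ and $t=S_*/\mu-1$. On $\mathcal G$,

$$\mu/S_*=1-t+t^2/(1+t)\le1-t+2t^2.$$

The right side is positive everywhere and has mean at most $1+C/X_*$. In the other direction, Cauchy–Schwarz gives $\mathbb E[\mu/S_*;\mathcal G]\ge\Pr(\mathcal G)^2$. Finally, $S_f$ is conditionally independent of $S_*$ and has mean $X_fg_\omega(f)$.

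(3) If $X_*=N$, then $P_f/P_*\le u$ and part 1 suffices. Otherwise, since $z_f'\le N$, the complement of $\mathcal G$ contributes at most $Ne^{-\delta X_*}$, which is at most $Cz/X_*$ by (7). On $\mathcal G$ we have $P_f/P_*\le S_f/S_*+CuN/X_*$. Now apply parts 1 and 2, using $N/X_*\le2(1+z)$ and $X_f/X_*=z_f(1+1/X_*)$. ∎

For a scale $L$ with $1\le L\le\min\{N,1/u\}$, define

$$\Phi(t)=\int_0^t\frac{dy}{1+(y/L)^{1/4}},\qquad \theta(t)=\min\{1,(t/L)^{1/4}\},\qquad \Gamma=\theta\Phi,\qquad V=\sum_{f\ne f_A^*}\Phi(z_f).$$

The function $\Phi$ is increasing, concave, and subadditive. It satisfies $\Phi(t)\le t$, and $\Phi(t)\ge t/2$ for $t\le L$. A change of variables gives

$$\lambda\Phi(t)\le\Phi(\lambda t)\le\lambda^{3/4}\Phi(t),\qquad0\le\lambda\le1. \tag{8}$$

**Lemma B.3 (Drift).** *There are $n_0\in\mathbb N$ and $u_0\in(0,1/2]$, independent of $N$ and $L$, such that*

$$\mathbb E[V'\mid X]\le V-\delta\,\Gamma(z)+Cu\qquad\text{whenever }X_*\ge n_0\text{ and }u\le u_0.$$

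*Proof.* Letting $\lambda\uparrow1$ in (8) gives $t\Phi'(t)\ge\frac34\Phi(t)$. Consequently

$$-t^2\Phi''(t)=\frac{t\Phi'(t)}4\cdot\frac{(t/L)^{1/4}}{1+(t/L)^{1/4}}\ge\frac3{32}\Gamma(t).$$

Let $\bar R\ge1$ bound every $R_f$. Since $-\Phi''$ is decreasing, Taylor's theorem gives, for $t>0$,

$$\Phi(R_ft)\le\Phi(t)+t\Phi'(t)(R_f-1)+\tfrac12t^2\Phi''(\bar Rt)(R_f-1)^2.$$

By (6) and monotonicity of $\Gamma$, it follows that $\mathbb E\Phi(R_ft)\le\Phi(t)-\delta\Gamma(t)$ for all $t\ge0$. Some $z_f$ is at least $z/T$, and $\Gamma(z/T)\ge T^{-5/4}\Gamma(z)$. Jensen's inequality given $(X,\omega)$, Lemma B.2(3), and subadditivity therefore yield

$$\mathbb E[V'\mid X]\le V-\delta\Gamma(z)+T\Phi(Cz/X_*)+T\Phi(Cuz)+Cu.$$

The two error terms vanish if $z=0$, so let $z>0$, with $X_*$ large and $u$ small. By (7) and $L\le N$, we have $\theta(z)\ge(2X_*)^{-1/2}$. Thus (8) gives

$$\Phi(Cz/X_*)\le CX_*^{-3/4}\Phi(z)\le CX_*^{-1/4}\Gamma(z).$$

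If $z\le1$, then $\Phi(Cuz)\le Cu$. If $z>1$, then $\theta(z)\ge u^{1/4}$ because $L\le1/u$, and (8) gives $\Phi(Cuz)\le Cu^{1/2}\Gamma(z)$. Taking $n_0$ large and $u_0$ small absorbs both errors. ∎

### B.2 Proofs

#### B.2.1 Proofs for Section 3

**Proof of Lemma 2.** We use a standard representation of weighted sampling (see Efraimidis and Spirakis, 2006). Take independent uniform variables $U_i$ on $(0,1)$. Give instance $i$ the score $U_i^{1/W_i}$ if $W_i>0$, and $-U_i$ if $W_i=0$. Given the offspring, an instance with $W_i>0$ has the highest score with probability

$$\int_0^1q^{\sum_{j\ne i}W_j}\,d(q^{W_i})=Y_i.$$

The probability is also $Y_i$ when $W_i=0$. Hence $1-\Pi_n$ is the probability that a resident has the highest score.

Given the state, scores are independent. Let $F$ and $G$ be the distribution functions of resident and rival scores in that state. Both are continuous, so a resident wins with conditional probability

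$$(N-n)\int G^nF^{N-n-1}\,dF=\frac{N-n}N\int_0^1\left(\frac{G(F^{-1}(y))}{y}\right)^nNy^{N-1}\,dy,$$

where $F^{-1}$ is the quantile function. Let $J$ have density $Ny^{N-1}$ on $(0,1)$, independently of the state, and put $Z=G(F^{-1}(J))/J$. This proves (1).

Suppose $Z=1$ almost surely. In almost every state, $G(F^{-1}(y))=y$ for almost every $y$. For such $y$, the inequality $y<F(q)$ implies $y\le G(q)$, and $y>F(q)$ implies $y\ge G(q)$. Hence $F=G$. For $q\in(0,1]$, these functions equal $\mathbb E[q^W\mid\omega]$ for the respective types, and this transform determines the offspring law. ∎

**Proof of Proposition 1.** (1) By (1), the hypothesis says $\mathbb EZ\ge1$. For $n\ge2$, Jensen's inequality gives $\mathbb EZ^n\ge(\mathbb EZ)^n\ge1$. Equality throughout requires $Z=1$ almost surely.

(2) Consider the $N$-player game in which each instance chooses an action and receives $\mathbb EY_i$. Every finite symmetric game has a symmetric mixed equilibrium (Nash, 1951). At such an equilibrium $f$, each player receives $1/N$, so $\Pi_1(f',f)\le1/N$ for every $f'$. By part 1, $f$ is unbeatable.

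If $f$ and $f'$ were unbeatable and not equivalent, we would have $\Pi_2(f',f)<2/N$ and $\Pi_{N-2}(f,f')\le(N-2)/N$. This is impossible, because these two shares sum to one. ∎

#### B.2.2 Proofs for Section 4

**Proof of Theorem 1.** Distinct types are not equivalent, so Proposition 1 gives existence and uniqueness.

Let instance 1 have type $f'$ and all others type $f$. Since the shares sum to one, $\Pi_1-1/N=\frac{N-1}N\mathbb E[Y_1-Y_2]$. If instances 1 and 2 take the same action, the conditional mean of $Y_1-Y_2$ is zero. The action pairs $(a,b)$ and $(b,a)$ have probabilities $f'(1-f)$ and $(1-f')f$, and conditional means $D_N(f)/N$ and $-D_N(f)/N$. Therefore

$$\Pi_1(f',f)=\frac1N+\frac{N-1}{N^2}(f'-f)D_N(f). \tag{9}$$

By Proposition 1, the unbeatable types are the roots of $D_N$ in $[0,1]$, together with $0$ if $D_N(0)\le0$ and $1$ if $D_N(1)\ge0$. If $D_N(f)\le0$ at some $f<f_N^*$, continuity would give a second unbeatable type in $[0,f]$. Hence $D_N>0$ on $[0,f_N^*)$. The argument on $(f_N^*,1]$ is symmetric.

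By (9), $D_N(f)$ has the sign of $\Pi_1(1,f)-\Pi_1(0,f)$. This is the gain in expected share when one instance switches from $b$ to $a$. Let $S$ be the total offspring of the other $N-1$ instances.

*Part 1.* If $s=1/2$, the actions have the same offspring law in a shock. In a normal state, $W^a$ has the law of $W^b-mc$, and $S>0$. The gain is negative, so $f_N^*=0$.

*Part 2, condition (3).* In a shock, $W^a$ stochastically dominates $W^b$, so the gain is nonnegative. In a normal state, rescale so that $m=1$. Given $S$, the expected share is $1-S\,\mathbb E[1/(S+W)]$, which increases with the harmonic mean of $S+W$. For $y>0$ and a Bernoulli variable $\xi$ with mean $t$,

$$\Big(\mathbb E\frac1{y+B\xi}\Big)^{-1}=y+tB-\frac{t(1-t)B^2}{y+(1-t)B}.$$

Apply this with $(y,t)=(S+1-c,s)$ and $(S+1,1-s)$. The harmonic mean under $a$ minus that under $b$ is

$$rB-c-\frac{s(1-s)B^2(rB+c)}{\big(S+1-c+(1-s)B\big)\big(S+1+sB\big)}. \tag{10}$$

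Both factors in the denominator lie between $N(1-c)$ and $N(1+B)$. Thus (3) makes (10) nonnegative, so $D_N(1)\ge0$ and $f_N^*=1$.

*Parts 2 and 3, large $N$.* Lemma B.1 applies in a neighborhood of $f_A^*$ in $[0,1]$. If $I_A'(f_A^*)\ne0$, then $f_A^*$ is an endpoint and $D_N(f_A^*)$ eventually has the sign of $I_A'(f_A^*)$. Hence $f_N^*=f_A^*$ for large $N$. This completes part 2, and proves part 3 when $\tilde f\notin[0,1]$.

In the remaining case, $f_A^*=\tilde f$ and $I_A'(\tilde f)=0$. At this point,

$$\frac{d_1}{g_1}=\frac1{p(\alpha+\beta)},\qquad\frac{d_2}{g_2}=-\frac1{(1-p)(\alpha+\beta)},\qquad -I_A''=\frac1{p(1-p)(\alpha+\beta)^2},$$

and $v_\omega/d_\omega^2=w_\omega$. Substitution gives $A(\tilde f)=-\kappa I_A''(\tilde f)$. Thus, uniformly for $f\in[0,1]$ within $(|\kappa|+1)/N$ of $\tilde f$,

$$D_N(f)=I_A''(\tilde f)\,(f-\tilde f-\kappa/N)+O(N^{-2}).$$

Let $f_\pm=\tilde f+\kappa/N\pm C/N^2$ with $C$ large. For large $N$, we have $D_N([f_+]_0^1)<0$ unless $f_+>1$, and $D_N([f_-]_0^1)>0$ unless $f_-<0$. The sign pattern of $D_N$ gives $[f_-]_0^1\le f_N^*\le[f_+]_0^1$, which is (4). ∎

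**Proof of Corollary 1.** In each generation, all new instances have the same parent with probability at least $N^{-N}$. One lineage therefore takes over almost surely.

In parts 1 and 2, Theorem 1 gives $(f'-f)D_N(f)\le0$ in every generation. By (9) and Proposition 1, the rivals' share is a bounded supermartingale, so their takeover probability is at most $n/N$. In part 1, the expected share falls strictly when there are between $2$ and $N-1$ rivals. A single rival becomes two with positive probability, so the bound is strict for every $n$.

For part 3, put $f=f_N^*$. Construct $Z_0$ and $Z_1$ for the rival types $0$ and $1$ as in Lemma 2, using the same state and the same $J$. The resident score law is a mixture of the two rival laws, so $(1-f)Z_0+fZ_1=1$. Since $D_N(f)=0$, both variables have mean one, and neither is constant. The calculation in Lemma 2 gives the residents an expected share of

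$$\frac{N-2}N\,\mathbb E[Z_0Z_1]=\frac{N-2}N\Big(1-\frac f{1-f}\operatorname{Var}Z_1\Big)<\frac{N-2}N.\qquad∎$$

**Proof of Corollary 2.** Lemma 1 gives $f_A^*=1$. The hypothesis makes (10) negative for every possible $S$. At $f=0$, the gain from switching to $a$ in a normal state is therefore a negative number that does not depend on $p$. The gain in a shock is at most one. Hence $D_N(0)<0$ for small $p$. ∎

**Proof of Corollary 3.** In a shock, $W^a-W^b$ equals $h_H$ with probability $s^2$, equals $-h_H$ with probability $(1-s)^2$, and is otherwise zero. In both nonzero cases, total offspring is $h_H(N\eta+1+K)$. In a normal state, the difference is $-mc$ and the total is $m(N-c-cK')$. Since $s^2-(1-s)^2=r$, this proves (5).

For part 1, the sign pattern in Theorem 1 reduces the claim to monotonicity of $D_N(f)$ at each $f$. This is immediate from (5) for $p$, $c$, and $\eta$. For $s$, put $q=1-s+rf=\frac12+r(f-\frac12)$. If $f\le1/2$, raising $r$ does not raise $q$, so the first term of (5) increases. If $f>1/2$, write

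$$r\,\mathbb E\frac1{N\eta+1+K}=\frac r{(N-1)q}\,\mathbb E\frac{\tilde K}{N\eta+\tilde K},\qquad\tilde K\sim\mathrm{Bin}(N-1,q).$$

Both $r/q$ and $q$ increase with $r$, so this expression does too.

By part 1, it remains to evaluate the condition $D_N(0)\le0$ at $s=1$ and at $\eta=0$. At $s=1$ it reads $p(N-c)\le(1-p)c(N\eta+1)$, which is part 2. At $\eta=0$, the identity $\mathbb E[1/(1+K)]=(1+s+\dots+s^{N-2})/(N-1)$ gives part 3. Setting $\eta=0$ in part 2 gives part 4. ∎

#### B.2.3 Proofs for Section 5

The *drift* of a function $H$ of the composition is $\mathbb E[H'\mid X]-H$. Its mean under $\pi$ is zero.

**Proof of Theorem 2(1).** Take $n_0,u_0$ from Lemma B.3, and fix an integer $n_1\ge2n_0$ with $T(2n_0/n_1)^{3/4}\le1/2$. By enlarging $C$, we may assume $N\ge n_1$ and $u\le u_0$.

We cap $V$ to handle compositions with few optimal instances. Put $\bar V=\Phi(N/(2n_0))$ and $\hat V=\min\{V,\bar V\}$. If $X_*<n_0$, then $V\ge\Phi(z)\ge\bar V$. If $X_*\ge n_1$, then $V\le T\Phi(N/n_1)\le\bar V/2$ by (8).

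Let $\mathcal A$ be the set of all compositions if $Nu\ge1$, and $\{X_*\ge1\}$ otherwise. From $\mathcal A$, a normal generation gives $P_*\ge\delta/N$. A binomial variable with $N\ge n_1$ trials and such a success probability reaches $n_1$ with probability bounded below. Hence $\Pr(X_*'\ge n_1\mid X)\ge\delta$ on $\mathcal A$.

There are now three cases for the drift of $\hat V$.

- If $V<\bar V$, then $X_*\ge n_0$, and Lemma B.3 bounds the drift by $-\delta\Gamma(z)+Cu$.
- If $V\ge\bar V$ and $X\in\mathcal A$, the drift is at most $-\delta\bar V$. Since $\Gamma(z)\le\Phi(N)\le2n_0\bar V$, it is at most $-\delta\Gamma(z)$.
- If $X\notin\mathcal A$, then $\hat V=\bar V$ and the drift is nonpositive.

Averaging under $\pi$ gives, for every admissible $L$,

$$\mathbb E_\pi[\Gamma(z);\mathcal A]\le Cu. \tag{11}$$

First take $L=1$. Then $\Gamma(z)\ge\frac12\min\{z,1\}^{5/4}\ge\frac12(1-X_*/N)^{5/4}$. It remains to show that $\pi(X_*=0)\le CN^{-2}$ when $Nu<1$.

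In that case, take $L=N$. At $X_*=1$ we have $z=(N-1)/2$ and $\Gamma(z)\ge\delta N$, so (11) gives $\pi(X_*=1)\le Cu/N$. From $X_*=0$, the chain moves to $X_*=1$ with probability

$$\frac{Nu}T\Big(1-\frac uT\Big)^{N-1}\ge\frac{Nu}{2T}.$$

Stationarity therefore gives $\pi(X_*=0)\le\frac{2T}{Nu}\,\pi(X_*=1)\le CN^{-2}$. ∎

**Proof of Theorem 2(2).** If $\bar f<\ell$, then $1-X_*/N\ge f_A^*-\ell$. The upper bound follows from part 1 and Markov's inequality.

For the lower bound, let the subscript $\circ$ denote the type $\min\mathcal T$. Since $f_A^*$ is interior, $\mathbb ER_\circ=1$ by (6), and $rB<c$ by Lemma 1. We split at $u=\varepsilon_1N^{-2}$, where the constant $\varepsilon_1\in(0,1]$ is chosen in Case 1.

*Case 1: $u\le\varepsilon_1N^{-2}$.* Let $\mathcal E=\{X_\circ+X_*=N\}$ and $H=z_\circ\mathbf 1_{\mathcal E}$. Suppose $X\in\mathcal E$ and $X_*\ge1$. Given $P$, the chain stays in $\mathcal E$ with probability at least $1-Nu$. Conditioning on that event preserves the ratio $P_\circ/P_*$ and does not lower $P_*$. The identity in Lemma B.2(1) thus gives

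$$\mathbb E[H'\mid P]\ge(1-Nu)\frac{P_\circ}{P_*}\big(1-(1-P_*)^N\big).$$

On $\mathcal G$ we have $Y_*\ge\delta X_*/N$. It follows that $(1-P_*)^N\le e^{-\delta X_*}$ and

$$\frac{P_\circ}{P_*}\ge(1-CNu)\frac{S_\circ}{S_*}+\frac uT.$$

Lemma B.2(2) and $\mathbb ER_\circ=1$ now yield

$$\mathbb E[H'\mid X]\ge(1-CNu)(1-e^{-\delta X_*})^3\Big[\Big(1+\frac1{X_*}\Big)z_\circ+\frac uT\Big].$$

Choose $\varepsilon_1$ so that $CNu\le1/(4N)$. Choose $n_2$ so that $3e^{-\delta n}\le1/(4n)$ for all $n\ge n_2$. When $X_*\ge n_2$, the factor before the bracket is at least $1-1/(2X_*)$, whose product with $1+1/X_*$ is at least one. The drift of $H$ is therefore at least $u/(2T)$ on $\mathcal E\cap\{X_*\ge n_2\}$.

Outside $\mathcal E$, the drift is nonnegative. On $\mathcal B=\mathcal E\cap\{1\le X_*<n_2\}$, it is at least $-N$. At $X_\circ=N$, it is at least $-N^2u$, because leaving requires a mutation. Also, part 1 gives $\pi(X_*<N)\le CN^{-3/4}\le1/2$ for large $N$. Averaging the drift, we obtain

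$$\frac u{4T}\le N\pi(\mathcal B)+N^2u\,\pi(X_\circ=N). \tag{12}$$

From $\mathcal B$, a normal generation gives $P_\circ\ge1-C/N$, so the chain enters $\{X_\circ=N\}$ with probability at least $\delta$. The stationary flows into and out of that composition are equal, so $\delta\pi(\mathcal B)\le Nu\,\pi(X_\circ=N)$. Substituting in (12) gives

$$\pi(\bar f<\ell)\ge\pi(X_\circ=N)\ge\delta N^{-2}.$$

Since $u\le N^{-2}$, this is the required bound.

*Case 2: $u>\varepsilon_1N^{-2}$.* Let $\mathcal D=\{X_*\le(1-\varepsilon_2)N\}$. Choose $\varepsilon_2\in(0,1/2)$ so that, outside $\mathcal D$, we have $z\le1/(4T)$ and the event $\mathcal G$ implies $Y_*\ge7/8$. Part 1 gives $\pi(\mathcal D)\le Cu$.

Put $H=z_\circ\mathbf 1\{X_*\ge N/2\}$, so that $H\le2X_\circ/N$. Suppose $X\notin\mathcal D$ and $u\le1/8$. On $\mathcal G$ we have $3/4\le P_*\le Y_*$, and hence $P_\circ/P_*\ge(1-u)S_\circ/S_*+u/T$. On the same event, Hoeffding's inequality gives

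$$\mathbb E[X_\circ';\,X_*'<N/2\mid P]=NP_\circ\Pr\big(\mathrm{Bin}(N-1,P_*)<N/2\big)\le CP_\circ e^{-\delta N}.$$

Combining these bounds with parts 1 and 2 of Lemma B.2, we find for large $N$ that

$$\mathbb E[H'\mid X]\ge(1-Ce^{-\delta N})\Big[(1-u)\Big(1+\frac1N\Big)z_\circ+\frac uT\Big]\ge(1-u)z_\circ+\frac u{2T}\ge H+\frac u{4T}.$$

On $\mathcal D$, the drift is at least $-2X_\circ/N$. For small $u$ we have $\pi(\mathcal D)\le1/2$, so averaging gives $\mathbb E_\pi[X_\circ/N;\mathcal D]\ge u/(16T)$. Since $\pi(\mathcal D)\le Cu$, a sufficiently small constant $\varepsilon_3>0$ satisfies

$$\pi(X_\circ\ge\varepsilon_3N)\ge\frac u{16T}-\varepsilon_3\,\pi(\mathcal D)\ge\frac u{32T}. \tag{13}$$

Finally, $g_2$ is strictly decreasing because $rB<c$. There is thus $\rho>1$ with $g_2(\min\mathcal T)\ge\rho\,g_2(f)$ for every other $f\in\mathcal T$. In a normal generation, total offspring is at least $m(1-c)N$. Each $S_f/N$ has variance $O(1/N)$ given $X$, as does $X_\circ'/N$ given $P$. By Chebyshev's inequality, the share $x=X_\circ/N$ therefore moves to at least

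$$\psi(x)=\frac{\rho x}{1-x+\rho x},$$

up to an error that tends to zero in probability as $N\to\infty$ and $u\to0$, uniformly in $X$.

The map $\psi$ is continuous and increasing, and its iterates from $\varepsilon_3$ tend to one. Hence there is a fixed $k$ such that, for large $N$ and small $u$, a run of $k$ normal generations leads from $\{X_\circ\ge\varepsilon_3N\}$ to $\{\bar f<\ell\}$ with probability at least $1/2$. Stationarity and (13) give

$$\pi(\bar f<\ell)\ge\frac{(1-p)^k}{64T}\,u.$$

Since $u>\varepsilon_1N^{-2}$, this is at least $\delta(u+N^{-2})$. ∎
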